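\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\xc}{xc}

\title{On the size of polyhedral projection problems\\ approximating convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximating a convex body in $\R^q$ with error $\eps$ takes, in the worst case, a polytope with about $\eps^{-(q-1)/2}$ vertices or facets. We show that the square root of this number of inequalities suffices, up to a logarithmic factor, if the polytope is given as a projection. For every convex body $Y$ with centroid at the origin there is a polytope $Q$ with $Y\subseteq Q\subseteq(1+\eps)Y$ which is the projection of a polyhedron with at most $C^q\eps^{-(q-1)/4}\log(1/\eps)$ facets, where $C$ is an absolute constant. The same bound holds for the size of a multiobjective linear program approximating a multiobjective convex program with $q$ objectives. In both cases the exponent $(q-1)/4$ is optimal. The representation is built from the points computed by the dual Benson type algorithm. Its size is controlled by an incidence bound for points and weights, which we derive from Plancherel's theorem.

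\medskip\noindent
{\bf MSC 2020 Classification:} 52A27, 52B55, 90C05, 90C29
\end{abstract}

\section{Introduction}

We consider a convex body $Y\subseteq\R^q$, $q\geq 2$, such as the set
\begin{equation}\tag{CPP}\label{CPP}
 Y=\{Gz \mid g_1(z)\leq 0,\ldots,g_m(z)\leq 0\}
\end{equation}
in a convex projection problem. We ask how large a {\em polyhedral projection problem} must be in order to approximate it. Such a problem describes a polyhedron in the form
\begin{equation}\tag{PP}\label{PP}
 Q=\{Hz+h \mid Az\geq b\}.
\end{equation}
This description is called a {\em P-representation} \cite{CLW} or an {\em extended formulation} of $Q$. The least possible number of rows of $A$ is the {\em extension complexity} $\xc(Q)$.

L\"ohne, Zhao and Shao \cite{LZS} determined the worst case error of the polytopes which Benson type algorithms produce for \eqref{CPP}. These polytopes are given by lists of vertices or inequalities. Already for a ball, such a list must have length of order at least $\eps^{-(q-1)/2}$ to achieve the error $\eps$. But a P-representation is all one needs to optimize over $Q$ or to form sums, intersections and linear images, and it can be much shorter.

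In this article we determine, up to logarithmic factors, how short it can be made in the worst case. Throughout, $0<\eps\leq\frac14$, and $C,c$ are positive absolute constants whose values may change from line to line. For every convex body $Y$ with centroid at the origin we construct a polytope $Q$ with $Y\subseteq Q\subseteq(1+\eps)Y$ and
\begin{equation}\label{eq:upper}
 \xc(Q)\leq C^q\,\eps^{-(q-1)/4}\,\log(1/\eps).
\end{equation}
No smoothness or curvature is assumed. The same bound holds for the Hausdorff distance with respect to any norm whose unit ball contains $Y$. Conversely, there are convex bodies for which every such approximation satisfies
\begin{equation}\label{eq:lower}
 \xc(Q)\geq c^q\,\eps^{-(q-1)/4}\big/\sqrt{\log(1/\eps)}.
\end{equation}

Polyhedral projection is equivalent to multiobjective linear programming (MOLP) \cite{LW}, and our result has a counterpart in this setting. Consider the multiobjective convex program
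\begin{equation}\tag{MOCP}\label{MOCP}
 \min\ \Gamma(z)\quad\text{w.r.t.}\quad\leq_{\R^q_+}\quad\text{s.t.}\quad z\in X,
\end{equation}
where $X$ is nonempty, compact and convex, and $\Gamma:X\to[0,1]^q$ has continuous convex components. Its {\em upper image} is $\P=\Gamma[X]+\R^q_+$. We obtain an MOLP whose numbers of variables and constraints obey the bound in \eqref{eq:upper} and whose upper image $\P'$ satisfies
\begin{equation}\label{eq:molp}
 \P'+\eps\{e\}\subseteq\P\subseteq\P',
\end{equation}
where $e=(1,\ldots,1)^T$. This is the accuracy guaranteed by the primal Benson type algorithm with tolerance $\eps$, see \cite{LRU,LZS}. Again the exponent is optimal.

The classical bounds $O(\eps^{-(q-1)/2})$ for facets and vertices are due to Dudley \cite{Dudley} and to Bronshtein and Ivanov \cite{BI}. Nasz\'odi, Nazarov and Ryabogin \cite{NNR} showed that $C^q\eps^{-(q-1)/2}$ vertices suffice in the situation of \eqref{eq:upper}. For fixed $q$, Arya, Arya, da Fonseca and Mount \cite{AAFM} obtained the same order for the total number of faces. Smaller P-representations are known for special sets. Ben-Tal and Nemirovski \cite{BN} approximate the Euclidean ball with $O(q\log(1/\eps))$ inequalities. Shitov \cite{Shitov} proved that every $N$-gon has extension complexity $O(N^{2/3})$, which gives $O(\eps^{-1/3})$ for $q=2$. Kwan, Sauermann and Zhao \cite{KSZ} proved the bound $O(\sqrt N)$ for $N$-gons inscribed in a circle and, in fixed dimension, for the convex hull of $N$ random points on a sphere. For arbitrary convex bodies with $q\geq3$ we know of no earlier exponent below $(q-1)/2$. Lower bounds by counting appear in \cite{FRT,LRT,Rothvoss}, and \eqref{eq:lower} is an adaptation of the method of Rothvo\ss{} \cite{Rothvoss}. Our main contribution is the upper bound.

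From \cite{KSZ,Shitov} we take the idea that different pieces of the boundary can share auxiliary variables. On a sphere this works because one can use caps of equal size, each of which is close to only a bounded number of others. On a general convex body, a point can be almost optimal for many essentially different weights, and conversely. We deal with this in two steps. First we bound the total number of such almost incident pairs by a Fourier argument. Then we give a way of sharing variables which needs no information beyond this number.

Section \ref{sec:prelim} fixes the notation and recalls the dual Benson type algorithm. The incidence bound is the subject of Section \ref{sec:inc}. The upper bounds are proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:concl} contains closing remarks.

\section{Preliminaries}\label{sec:prelim}

A {\em convex body} is a compact convex set with nonempty interior. It is {\em symmetric} if it equals its negative. The polar of a set $Z$ is $Z^\circ=\{w\mid \forall x\in Z:\ w^Tx\leq1\}$. We write $\vol$ for the Lebesgue measure and set $n=q-1$.

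Linear equations can be eliminated from a P-representation, so they are not counted. We use the following standard rules.

\begin{proposition}\label{prop:calc}
Let $Q,Q_1,\ldots,Q_k$ be nonempty polyhedra.
\begin{enumerate}[{\rm(i)}]
\item $\xc(\bigcap_j Q_j)\leq\sum_j\xc(Q_j)$.
\item $\xc(Q+K)\leq\xc(Q)+k$ if $K$ is a cone generated by $k$ vectors.
\item $\xc(\conv\bigcup_j Q_j)\leq\sum_j(\xc(Q_j)+1)$ if all $Q_j$ are bounded.
\end{enumerate}
\end{proposition}

Here (i) and (ii) are immediate, and (iii) is Balas' formulation \cite{Balas}. We also need three classical volume inequalities.

\begin{theorem}\label{thm:vol}
Let $Z\subseteq\R^k$ be a convex body.
\begin{enumerate}[{\rm(i)}]
\item {\rm(\cite{BM})} If $Z$ is symmetric, then $\vol Z\cdot\vol Z^\circ\geq(c/k)^k$.
\item {\rm(\cite{RS})} $\vol(Z-Z)\leq4^k\vol Z$.
\item {\rm(\cite{MP})} If the centroid of $Z$ is the origin, then $\vol(Z\cap-Z)\geq2^{-k}\vol Z$.
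\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:net}
Every symmetric convex body $U\subseteq\R^k$ contains a set $T$ with $|T|\leq5^k$ and $\frac12U\subseteq\conv T$.
\end{lemma}
\begin{proof}
Take a maximal set $T\subseteq U$ for which the sets $y+\frac14U$, $y\in T$, are disjoint. They lie in $\frac54U$, so $|T|\leq5^k$. By maximality, $U\subseteq T+\frac12U$. A comparison of support functions gives the claim.
\end{proof}

We next describe the dual Benson type algorithm in convenient coordinates. Let $B\subseteq\R^n$ be a symmetric convex body. Let $Y\subseteq\frac12B\times\R$ be a nonempty compact convex set, whose points are written as $p=(x,t)$. Let $W\subseteq\frac12B^\circ$ be a nonempty polytope of {\em weights}. The {\em weighted sum scalarization} for $w\in W$ is
\begin{equation}\tag{P$_1(w)$}\label{P1}
 m(w)=\min\{t+w^Tx\mid(x,t)\in Y\}.
\end{equation}

\begin{algorithm}[ht]
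\caption{Dual Benson type algorithm (cf.\ \cite{LRU,LZS})}\label{alg}
\KwIn{$Y$, $W$, $\eps$}
\KwOut{Points $p^i=(x^i,t_i)\in Y$, $i=1,\ldots,N$}
$N\leftarrow1$; choose $w^1\in W$ and an optimal solution $p^1$ of (P$_1(w^1)$)\;
\While{some $w\in W$ satisfies $\min_{i\leq N}(t_i+w^Tx^i)>m(w)+\eps$}{
 $N\leftarrow N+1$; $w^N\leftarrow w$\;
 $p^N\leftarrow$ an optimal solution of \eqref{P1}\;
}
\textbf{return} $p^1,\ldots,p^N$
\end{algorithm}

The points found by Algorithm \ref{alg} are uniformly separated and lie in a compact set, so it terminates. For its output and $w\in\R^n$ we define
$$ d(w)=\min_{i\leq N}\,(t_i+w^Tx^i),\qquad \varphi_w(x,t)=t+w^Tx-d(w).$$
The stopping criterion and the choice of the points give
\begin{align}
 &m(w)\leq d(w)\leq m(w)+\eps &&\text{for } w\in W,\label{eq:stop}\\
 &\varphi_{w^k}(p^k)=0,\quad \varphi_{w^k}(p^j)>\eps &&\text{for all $k$ and all } j<k.\label{eq:sep}
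\end{align}
For \eqref{MOCP} one takes $x_i=y_i-y_q$, $t=y_q$ and $W=\{w\geq0\mid e^Tw\leq1\}$. The hypographs of $m$ and $d$ over $W$ are then the lower image and its outer approximation, and $\varphi_w$ is the coupling function of geometric duality evaluated at the dual point $(w,d(w))$. Since $m$ is concave, the condition in line 2 has to be tested only at the vertices of the current outer approximation. This is how the algorithm is stated in \cite{LRU,LZS}.

To treat points and weights symmetrically, we introduce the {\em gap function} $S:B\times B^\circ\to\R$ by
\begin{equation}\label{eq:S}
 S(x,w)=f(x)+w^Tx-d(w),\qquad\text{where}\quad f(x)=\max_{w\in B^\circ}\,(d(w)-w^Tx).
\end{equation}
Distances between points $x$ and between weights $w$ are measured in the norms with unit balls $B$ and $B^\circ$, respectively.

\begin{proposition}\label{prop:gap}
The gap function has the following properties.
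\begin{enumerate}[{\rm(i)}]
\item $S(x^i,w)=\varphi_w(p^i)$ for all $i$ and all $w\in B^\circ$.
\item $S$ is convex and $2$-Lipschitz in each argument.
\item $\min_{w\in B^\circ}S(x,w)=0$ for all $x\in B$, and $\min_{x\in B}S(x,w)=0$ for all $w\in B^\circ$. The second minimum is attained at one of the points $x^i$.
\item $0\leq S\leq4$.
\end{enumerate}
\end{proposition}
\begin{proof}
We have $d(w)-w^Tx^i\leq t_i$, with equality for $w=w^i$. Thus $f(x^i)=t_i$, which is (i). The functions $f$ and $-d$ are convex and $1$-Lipschitz, which gives (ii). The first part of (iii) is the definition of $f$. The second part follows from $S\geq0$, (i) and the definition of $d$. Finally, (ii) and (iii) imply (iv).
\end{proof}

\section{Incidence bounds for the coupling function}\label{sec:inc}

We start with an estimate for the set where the gap is small. The proof uses the classical device of continuing a bound analytically from the imaginary axis. On that axis, the unknown functions $f$ and $d$ only contribute factors of modulus one.

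\begin{proposition}\label{prop:fourier}
For $\delta>0$ and nonnegative functions $\alpha\in L^2(B)$, $\beta\in L^2(B^\circ)$,
$$ \iint_{\{S\leq\delta\}}\alpha(x)\beta(w)\,dx\,dw\leq\Big(\frac{35\,\delta}{n}\Big)^{n/2}\|\alpha\|_2\,\|\beta\|_2.$$
\end{proposition}
\begin{proof}
The function
$$ \Phi(\zeta)=\int_{B^\circ}\int_B\exp(-\zeta S(x,w))\,\alpha(x)\beta(w)\,dx\,dw$$
is entire. As $S\geq0$, it is bounded on the half-plane $\operatorname{Re}\zeta\geq0$. For real $\tau\neq0$ we have
$$ \exp(-\mathrm{i}\tau S(x,w))=\exp(-\mathrm{i}\tau f(x))\,\exp(-\mathrm{i}\tau w^Tx)\,\exp(\mathrm{i}\tau d(w)).$$
We absorb the outer factors into $\alpha$ and $\beta$, which does not change their norms. Plancherel's theorem and the Cauchy--Schwarz inequality then give
$$|\Phi(\mathrm{i}\tau)|\leq(2\pi/|\tau|)^{n/2}\|\alpha\|_2\|\beta\|_2.$$
Hence the entire function $\zeta^n\Phi(\zeta)^2$ is bounded by $(2\pi)^n\|\alpha\|_2^2\|\beta\|_2^2$ on the imaginary axis. It grows at most polynomially in the right half-plane. By the Phragm\'en--Lindel\"of principle, the same bound holds in the whole half-plane.

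Now take $\zeta=n/(2\delta)$. On $\{S\leq\delta\}$ we have $\exp(-\zeta S)\geq\exp(-n/2)$. The integral in the claim is therefore at most $\exp(n/2)\,(4\pi\delta/n)^{n/2}\|\alpha\|_2\|\beta\|_2$, and $4\pi\exp(1)<35$.
\end{proof}

With $\alpha=\beta=1$ and $\delta=4$ we obtain a weak form of the Blaschke--Santal\'o inequality,
\begin{equation}\label{eq:santalo}
 \vol B\cdot\vol B^\circ\leq(140/n)^n.
\end{equation}

To turn Proposition \ref{prop:fourier} into a counting statement, we replace each point by a set on which the gap function is almost unchanged. For $x\in B$ and $0<\delta\leq1$ we define the {\em cell} and the {\em cap}
\begin{align*}
 E_\delta(x)&=\big\{x'\in B \;\big|\; \forall w\in B^\circ:\ |S(x',w)-S(x,w)|\leq\tfrac19(S(x,w)+\delta)\big\},\\
 F_\delta(x)&=\{w\in B^\circ\mid S(x,w)\leq\delta\}.
\end{align*}
Both sets are compact. We call $x$ {\em regular} if $x\in\frac12B$ and $S(x,w)=0$ for some $w\in\frac12B^\circ$. A {\em $\delta$-packing} is a finite set of regular points whose cells $E_\delta(x)$ are pairwise disjoint.

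Interchanging the two arguments of $S$, we define the cell $E^*_\delta(w)\subseteq B^\circ$ and the cap $F^*_\delta(w)\subseteq B$ of a weight $w$, as well as regular weights and $\delta$-packings of weights.

\begin{proposition}\label{prop:packing}
The points $x^1,\ldots,x^N$ of Algorithm \ref{alg} are distinct and form an $\eps$-packing. Every weight $w\in W$ is regular.
\end{proposition}
\begin{proof}
Regularity follows from $S(x^k,w^k)=0$ and from Proposition \ref{prop:gap} (iii). Let $j<k$. By \eqref{eq:sep}, every $x'\in E_\eps(x^k)$ satisfies $S(x',w^k)\leq\frac19\eps$, whereas every $x'\in E_\eps(x^j)$ satisfies $S(x',w^k)\geq\frac89S(x^j,w^k)-\frac19\eps>\frac79\eps$.
\end{proof}

The cells play the role of Macbeath regions. The next lemma is a variant of the Mahler type relation in \cite{AAFM} between caps of a convex body and caps of its polar.

\begin{lemma}\label{lem:mahler}
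If $x$ is regular and $0<\delta\leq1$, then
$$\vol E_\delta(x)\cdot\vol F_\delta(x)\geq(c\,\delta/n)^n.$$
The same holds for the cell and the cap of a regular weight.
\end{lemma}
\begin{proof}
Choose $\bar w\in\frac12B^\circ$ with $S(x,\bar w)=0$. By Proposition \ref{prop:gap} (ii), the cap $F=F_\delta(x)$ is convex and contains $\bar w+\frac\delta2B^\circ$. So $Z=F-F$ is a symmetric convex body containing $\delta B^\circ$. We show that
\begin{equation}\label{eq:cell}
 x+\tfrac{\delta}{18}Z^\circ\subseteq E_\delta(x).
\end{equation}
The claim then follows from Theorem \ref{thm:vol} (i) and (ii).

Let $v\in\frac\delta{18}Z^\circ$. Then $v\in\frac1{18}B$, so $x+v\in B$. Let $w\in B^\circ$ and $s=S(x,w)$. By convexity, $\bar w+\frac{\delta}{s+\delta}(w-\bar w)\in F$. Thus $\frac{\delta}{s+\delta}(w-\bar w)\in Z$, and
$$ |v^T(w-\bar w)|\leq\tfrac1{18}(s+\delta).$$
By \eqref{eq:S},
$$ S(x+v,w)-S(x,w)=v^T(w-\bar w)+\kappa,$$
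where $\kappa=S(x+v,\bar w)\geq0$ does not depend on $w$. Proposition \ref{prop:gap} (iii) provides a weight $w$ with $S(x+v,w)=0$. Inserting this weight, we get $\kappa\leq-s+\frac1{18}(s+\delta)\leq\frac1{18}\delta$. The last two displays now give \eqref{eq:cell}.

We only used the form \eqref{eq:S} and properties of $S$ that hold for both arguments. So the proof applies to weights as well.
\end{proof}

\begin{lemma}\label{lem:energy}
Let $0<\delta\leq1$, let $\mathcal X$ be a $\delta$-packing of points, and let
$$\alpha=\sum_{x\in\mathcal X}\frac{\mathbf 1_{E_\delta(x)}}{\vol E_\delta(x)}.$$
Then $\|\alpha\|_2^2\leq(Cn/\delta)^n\vol B^\circ$. For a $\delta$-packing of weights the same holds with $\vol B$ in place of $\vol B^\circ$.
\end{lemma}
\begin{proof}
The cells are disjoint, so $\|\alpha\|_2^2=\sum_{x\in\mathcal X}1/\vol E_\delta(x)$. On $E_\delta(x)\times F_\delta(x)$ we have $S\leq2\delta$. Lemma \ref{lem:mahler} and Proposition \ref{prop:fourier} with $\beta=1$ give
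\begin{align*}
 \Big(\frac{c\,\delta}n\Big)^n\|\alpha\|_2^2\leq\sum_{x\in\mathcal X}\vol F_\delta(x)
 &\leq\iint_{\{S\leq2\delta\}}\alpha(x')\,dx'\,dw\\
 &\leq\Big(\frac{70\,\delta}n\Big)^{n/2}\|\alpha\|_2\,(\vol B^\circ)^{1/2}.
\end{align*}
Solving for $\|\alpha\|_2$ proves the first claim. The second one is symmetric.
\end{proof}

We can now prove the incidence bound. It is important that its right-hand side does not depend on $\delta$.

\begin{theorem}\label{thm:inc}
Let $\eps\leq\delta\leq1$. Let $\mathcal X$ be an $\eps$-packing of points and $\mathcal W$ a $\delta$-packing of weights. Then
$$ \big|\{(x,w)\in\mathcal X\times\mathcal W\mid S(x,w)\leq18\,\delta\}\big|\leq C^n\eps^{-n/2}.$$
\end{theorem}
\begin{proof}
Let $\alpha$ and $\beta$ be the functions which Lemma \ref{lem:energy} associates with $\mathcal X$ and $\mathcal W$, at the scales $\eps$ and $\delta$. Suppose that $S(x,w)\leq18\delta$, and let $x'\in E_\eps(x)$ and $w'\in E^*_\delta(w)$. The definition of the cells gives first $S(x,w')\leq21\delta$ and then $S(x',w')\leq24\delta$. So each pair to be counted contributes $1$ to the integral of $\alpha(x')\beta(w')$ over $\{S\leq24\delta\}$. By Proposition \ref{prop:fourier} and Lemma \ref{lem:energy}, the number of pairs is at most
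$$ \Big(\frac{C\delta}n\Big)^{n/2}\Big(\frac{Cn}\eps\Big)^{n/2}\Big(\frac{Cn}\delta\Big)^{n/2}(\vol B\cdot\vol B^\circ)^{1/2}.$$
By \eqref{eq:santalo}, this is at most $C^n\eps^{-n/2}$.
\end{proof}

\section{Size bounds based on the dual Benson type algorithm}\label{sec:upper}

The obvious P-representation of $\conv\{p^1,\ldots,p^N\}$ has one variable for each point. We use far fewer variables, each of which stands for many points. The weights are divided into groups. Within a group only a few points are almost optimal, and only these have to be told apart. Theorem \ref{thm:inc} shows that not too many groups are needed.

\begin{theorem}\label{thm:compress}
Let $p^1,\ldots,p^N$ be the result of Algorithm \ref{alg}. There is a polyhedron $Q\subseteq\R^n\times\R$ such that
\begin{enumerate}[{\rm(i)}]
\item $p^1,\ldots,p^N\in Q$,
\item $\varphi_w(p)\geq-\eps$ for all $p\in Q$ and all $w\in W$,
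\item $\xc(Q)\leq C^n\eps^{-n/4}\log(1/\eps)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $M=\lceil\eps^{-n/4}\rceil$. If $N\leq M$, we take $Q=\conv\{p^1,\ldots,p^N\}$. So assume $N>M$.

\smallskip
{\em Step 1: Grouping the weights.} For $w\in W$ and $\delta>0$ let
$$ I(w,\delta)=\{i\mid S(x^i,w)\leq\delta\}.$$
If $|I(w,9\eps)|>M$, we call $w$ {\em crowded} and set $\delta_w=\eps$. Otherwise, let $\delta_w$ be the largest of the numbers $\delta=2^k\eps$, $k=0,1,\ldots$, for which $|I(w,9\delta)|\leq M$. Since $S\leq4$ and $N>M$, this number exists and is less than $\frac12$. In both cases,
\begin{equation}\label{eq:heavy}
 |I(w,18\delta_w)|>M.
\end{equation}
Let the crowded weights form one class, and divide the other weights into classes according to $\delta_w$. There are at most $1+\log_2(1/\eps)$ classes.

In each class, with common value $\delta$, we choose a maximal $\delta$-packing. It exists because all weights in $W$ are regular, and Lemma \ref{lem:mahler} bounds the volumes of their cells from below. By \eqref{eq:heavy}, Proposition \ref{prop:packing} and Theorem \ref{thm:inc}, the packing has at most $C^n\eps^{-n/2}/M$ elements. We call these elements {\em anchors}. The set $\A$ of all anchors satisfies
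\begin{equation}\label{eq:anchors}
 M\,|\A|\leq C^n\eps^{-n/2}\log(1/\eps).
\end{equation}

By maximality, we can assign to each $w\in W$ an anchor $a$ of the same class such that $E^*_{\delta_a}(w)$ and $E^*_{\delta_a}(a)$ intersect. Comparing both weights with a common element of their cells, we see that $(S(x,w)+\delta_a)/(S(x,a)+\delta_a)$ lies between $\frac45$ and $\frac54$. Hence
\begin{equation}\label{eq:close}
 |S(x,w)-S(x,a)|\leq\tfrac14\,(S(x,a)+\delta_a)\qquad\text{for all } x\in B.
\end{equation}

\smallskip
{\em Step 2: Finitely many functions for each anchor.} Fix $a\in\A$. On the $(n+1)$-dimensional space of affine functions $g:\R^n\to\R$ we use the norm
$$ \|g\|_a=\max_{x\in B}\frac{|g(x)|}{S(x,a)+\delta_a}.$$
By Lemma \ref{lem:net}, there are at most $5^{n+1}$ functions $g$ with $\|g\|_a\leq\frac12$ whose convex hull contains the ball of radius $\frac14$. Let $\Psi_a$ be the set of the corresponding affine functions $\psi(x,t)=\varphi_a(x,t)+g(x)$.

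The difference $\varphi_w-\varphi_a$ is an affine function of $x$ alone, and on $B$ it equals $S(x,w)-S(x,a)$. So \eqref{eq:close} yields
\begin{equation}\label{eq:hull}
 \varphi_w\in\conv\Psi_a\qquad\text{whenever $a$ is the anchor of $w$.}
\end{equation}
Moreover, by Proposition \ref{prop:gap} (i), every $\psi\in\Psi_a$ and every $i$ satisfy
\begin{equation}\label{eq:psi}
 \tfrac12\,(S(x^i,a)-\delta_a)\leq\psi(p^i)\leq\tfrac12\,(3S(x^i,a)+\delta_a).
\end{equation}

\smallskip
{\em Step 3: Coloring the points.} For an anchor $a$ which is not crowded, put
$$ I_a=I(a,\delta_a),\qquad J_a=I(a,9\delta_a).$$
Then $I_a\subseteq J_a$ and $|J_a|\leq M$. We use a random version of a superimposed code \cite{KS}. Let $L=\lfloor\log_2(M|\A|)\rfloor+1$. Choose colors $\chi_l(i)\in\{1,\ldots,16M\}$ for $l\leq L$ and $i\leq N$, independently and uniformly at random. For $i\in I_a$ let
$$ L_{a,i}=\{l\mid\forall j\in J_a\setminus\{i\}:\ \chi_l(j)\neq\chi_l(i)\}.$$
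For fixed $a$ and $i$, the events $l\notin L_{a,i}$ are independent, and each has probability at most $\frac1{16}$. So $|L_{a,i}|<L/2$ has probability at most $2^L16^{-L/2}=2^{-L}$. There are at most $M|\A|<2^L$ pairs $(a,i)$. We can therefore fix the colors such that $|L_{a,i}|\geq L/2$ for all these pairs.

\smallskip
{\em Step 4: The P-representation.} We introduce variables $\lambda_{l,k}$ for $l\leq L$ and $k\leq16M$, and the linear forms
$$ \mu_{a,i}(\lambda)=\frac1{|L_{a,i}|}\sum_{l\in L_{a,i}}\lambda_{l,\chi_l(i)}.$$
Let $Q$ be the set of all $p\in\R^n\times\R$ for which some $\lambda\geq0$ satisfies
\begin{align}
 \psi(p)&\geq\sum_{i\in I_a}\mu_{a,i}(\lambda)\,\psi(p^i) &&\text{for $a\in\A$ not crowded, } \psi\in\Psi_a,\label{eq:c1}\\
 \psi(p)&\geq-\eps &&\text{for $a\in\A$ crowded, } \psi\in\Psi_a.\label{eq:c2}
\end{align}
This system has at most $16ML+5^{n+1}|\A|$ linear inequalities. By \eqref{eq:anchors} we have $L\leq Cn\log(1/\eps)$ and $|\A|\leq C^n\eps^{-n/4}\log(1/\eps)$. This proves (iii).

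\smallskip
{\em Step 5: Proof of {\rm(ii)}.} Let $p\in Q$, and let $w\in W$ have the anchor $a$. By \eqref{eq:hull}, a convex combination of the constraints for $a$ gives the same inequality with $\varphi_w$ in place of $\psi$. If $a$ is crowded, this is $\varphi_w(p)\geq-\eps$. Otherwise it is
$$ \varphi_w(p)\geq\sum_{i\in I_a}\mu_{a,i}(\lambda)\,\varphi_w(p^i),$$
and the right-hand side is nonnegative.

\smallskip
{\em Step 6: Proof of {\rm(i)}.} For $p=p^j$ we set $\lambda_{l,k}=1$ if $k=\chi_l(j)$, and $\lambda_{l,k}=0$ otherwise. The constraints \eqref{eq:c2} hold by \eqref{eq:psi}. Let $a$ be an anchor which is not crowded, and let $\psi\in\Psi_a$. We have
$$ \mu_{a,i}(\lambda)=\frac{|\{l\in L_{a,i}\mid\chi_l(i)=\chi_l(j)\}|}{|L_{a,i}|},$$
which vanishes if $j\in J_a\setminus\{i\}$. We distinguish three cases.

If $j\in I_a$, then $\mu_{a,j}(\lambda)=1$ and all other coefficients vanish. So \eqref{eq:c1} holds with equality.

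If $j\in J_a\setminus I_a$, then the right-hand side of \eqref{eq:c1} is zero. The left-hand side is nonnegative by \eqref{eq:psi}, because $S(x^j,a)>\delta_a$.

If $j\notin J_a$, then \eqref{eq:psi} gives $\psi(p^j)\geq4\delta_a$, and $\psi(p^i)\leq2\delta_a$ for $i\in I_a$. For each $l$, at most one $i\in I_a$ satisfies both $l\in L_{a,i}$ and $\chi_l(i)=\chi_l(j)$, since two such indices would have the same color. Hence $\sum_{i\in I_a}\mu_{a,i}(\lambda)\leq L/(L/2)=2$. The right-hand side of \eqref{eq:c1} is thus at most $4\delta_a$.
\end{proof}

The construction uses $Y$ only through the points $p^i$, so no further scalar problems have to be solved.

We now turn to convex bodies. In \cite{LZS}, problem \eqref{CPP} is reduced to a single program with $q+1$ objectives. Here the additional objective would raise the exponent to $q/4$. We therefore stay in $\R^q$ and use several ordering cones.

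\begin{theorem}\label{thm:main}
Let $U\subseteq\R^q$ be a symmetric convex body, and let $Y\subseteq U$ be nonempty, compact and convex. There is a polytope $Q$ with $Y\subseteq Q\subseteq Y+\eps U$ and
$$ \xc(Q)\leq C^q\,\eps^{-(q-1)/4}\log(1/\eps).$$
\end{theorem}
\begin{proof}
By Lemma \ref{lem:net}, there is a symmetric polytope $V$ with at most $2\cdot5^q$ vertices such that $\frac12U\subseteq V\subseteq U$. Put $Y'=\frac1{16}Y\subseteq\frac18V$ and $\eps'=\frac1{32}\eps$. It suffices to find a polyhedron $Q'$ of the required extension complexity with $Y'\subseteq Q'\subseteq Y'+2\eps'V$, for then we can take $Q=16\,Q'$.

Fix a vertex $v$ of $V$, and let
$$ D_v=\{u\in V^\circ\mid u^Tv=1\},\qquad K_v=\cone(v-V).$$
The dual cone of $K_v$ is $\cone D_v$. Choose $\bar u\in D_v$. Every $y\in\R^q$ can be written uniquely as $y=x+tv$ with $x\in\bar u^\perp$. Every $u\in D_v$ has the form $u=\bar u+w$ with $w\in v^\perp$. In these coordinates,
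$$ u^Ty=t+w^Tx.$$
The scalar product is a nondegenerate pairing of $\bar u^\perp$ and $v^\perp$. Using dual bases, we identify both spaces with $\R^n$. Let $B$ be the image of $\frac14V$ under the map $y\mapsto x$. Then $B^\circ=4V^\circ\cap v^\perp$. Consequently,
$$ Y'\subseteq\tfrac12B\times\R\qquad\text{and}\qquad W:=D_v-\bar u\subseteq2V^\circ\cap v^\perp=\tfrac12B^\circ.$$

We apply Algorithm \ref{alg} to $Y'$ and $W$ with tolerance $\eps'$. Let $\tilde Q_v$ be the polyhedron from Theorem \ref{thm:compress}, and set
$$ Q_v=\tilde Q_v+K_v-\eps'\{v\}.$$
By Theorem \ref{thm:compress} (i), $Q_v$ contains the polyhedron
$$ \conv\{p^1,\ldots,p^N\}+K_v-\eps'\{v\}=\{y\mid\forall u\in D_v:\ u^Ty\geq d(u-\bar u)-\eps'\}.$$
By \eqref{eq:stop}, this polyhedron contains $Y'$. On the other hand, Theorem \ref{thm:compress} (ii) and \eqref{eq:stop} show that
\begin{equation}\label{eq:supp}
 u^Ty\geq\min_{y'\in Y'}u^Ty'-2\eps'\qquad\text{for all } y\in Q_v,\ u\in D_v.
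\end{equation}

Let $Q'$ be the intersection of the sets $Q_v$ over all vertices $v$ of $V$. Then $Y'\subseteq Q'$. As $V$ is symmetric, the right-hand side of \eqref{eq:supp} is the minimum of the linear function $u$ on $Y'+2\eps'V$. The sets $D_v$ cover the boundary of $V^\circ$, so $Q'\subseteq Y'+2\eps'V$. Finally, Proposition \ref{prop:calc} gives
$$ \xc(Q')\leq2\cdot5^q\big(C^n(\eps')^{-n/4}\log(1/\eps')+2\cdot5^q\big),$$
which is of the required form.
\end{proof}

The next result is the affinely invariant version announced in the introduction.

\begin{corollary}\label{cor:bm}
Let $Y\subseteq\R^q$ be a convex body with centroid at the origin. There is a polytope $Q$ with $Y\subseteq Q\subseteq(1+\eps)Y$ which satisfies \eqref{eq:upper}.
\end{corollary}
\begin{proof}
Let $U=Y\cap-Y$. Choose a maximal family of points $y^j\in Y$ for which the sets $y^j+\frac12U$ are disjoint. These sets lie in $\frac32Y$. By Theorem \ref{thm:vol} (iii), there are at most $6^q$ of them. By maximality, the sets $Y_j=Y\cap(y^j+U)$ cover $Y$.

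Theorem \ref{thm:main}, applied to $Y_j-y^j$, provides polytopes $Q_j$ with $Y_j\subseteq Q_j\subseteq Y_j+\eps U$. The polytope $Q=\conv\bigcup_jQ_j$ satisfies $Y\subseteq Q\subseteq Y+\eps U\subseteq(1+\eps)Y$. The bound follows from Proposition \ref{prop:calc} (iii).
\end{proof}

Dividing $Q$ by $1+\eps$ gives an inner approximation of the same size. For multiobjective programs we obtain the following.

\begin{corollary}\label{cor:molp}
For every instance of \eqref{MOCP} there is an MOLP with $q$ affine objectives, and with at most $C^q\eps^{-(q-1)/4}\log(1/\eps)$ variables and constraints, whose upper image $\P'$ satisfies \eqref{eq:molp}.
\end{corollary}
\begin{proof}
Let $Y=\conv\Gamma[X]$ and $U=[-1,1]^q$. Since $\P$ is convex, $\P=Y+\R^q_+$. Write the polytope $Q$ of Theorem \ref{thm:main} in the form \eqref{PP} with $\xc(Q)$ inequalities. As $Q$ is bounded, $H$ vanishes on the kernel of $A$. So we can restrict $z$ to the row space of $A$, whose dimension is at most $\xc(Q)$. The problem of minimizing $Hz+h$ subject to $Az\geq b$ has the upper image $\P'=Q+\R^q_+$, and
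$$ \P\subseteq\P'\subseteq Y+\eps U+\R^q_+=\P-\eps\{e\}.$$
This is \eqref{eq:molp}.
\end{proof}

\section{Tightness of the size bounds}\label{sec:lower}

The following proposition adapts the rounding argument of Rothvo\ss{} \cite{Rothvoss}, which was applied to polygons in \cite{FRT}. We include the proof because we need a version for approximations.

\begin{proposition}\label{prop:count}
Let $0<\gamma\leq1$ and $p^1,\ldots,p^N\in\R^q$. Let $\ell_1,\ldots,\ell_N$ be affine functions with $\ell_i(p^i)\leq-\gamma$ and $\ell_i(p^j)\leq1$ for all $i,j$. Let $r\geq1$ be an integer. Assume that for every $J\subseteq\{1,\ldots,N\}$ there is a polyhedron $Q_J$ with $\xc(Q_J)\leq r$ such that $p^j\in Q_J$ for $j\in J$, and $\ell_i\geq0$ on $Q_J$ for $i\notin J$. Then
$$ r\geq\frac1{q+3}\sqrt{\frac{N}{2\log_2(4N/\gamma)}}.$$
\end{proposition}
\begin{proof}
Fix $J$. We first find vectors $a^i,s^j\in[0,1]^{r+1}$ with
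$$ \ell_i(p^j)=(a^i)^Ts^j\qquad\text{for } i\notin J,\ j\in J.$$
If $J$ is empty, take $a^i=0$. Otherwise, write $Q_J$ in the form \eqref{PP} with $r$ inequalities. By Farkas' lemma, $\ell_i(Hz+h)$ is a nonnegative combination of the components of $Az-b$ and the constant $1$. Let $a^i$ be the vector of its coefficients. Let $s^j$ be the vector of these $r+1$ quantities at a feasible preimage of $p^j$. In a coordinate where all $s^j$ vanish, we replace the entries of the $a^i$ by zero. We rescale every other coordinate so that the largest entry of the $s^j$ is $1$, and rescale the $a^i$ inversely. Then $\ell_i(p^j)\leq1$ implies $a^i\in[0,1]^{r+1}$.

The pairs $(\ell_i,a^i)$, $i\notin J$, lie in a vector space of dimension $k=q+r+2$. Among them we choose a basis of their span whose determinant has maximal absolute value. Let $I$ be its index set. By Cramer's rule, every pair is a linear combination of this basis with coefficients in $[-1,1]$. For $i\in I$, round the entries of $a^i$ down to multiples of $\eta=\gamma/(3k^2)$, and call the result $\tilde a^i$. We claim that $j\in J$ if and only if
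\begin{equation}\label{eq:decode}
 \exists s\in[0,1]^{r+1}\ \ \forall i\in I:\quad|\ell_i(p^j)-(\tilde a^i)^Ts|\leq k\eta.
\end{equation}
For $j\in J$ we can take $s=s^j$. Now let \eqref{eq:decode} hold for some $j\notin J$. Then $|\ell_i(p^j)-(a^i)^Ts|\leq2k\eta$ for $i\in I$. Expanding $(\ell_j,a^j)$ in the basis gives
$$|\ell_j(p^j)-(a^j)^Ts|\leq2k^2\eta<\gamma.$$
This contradicts $\ell_j(p^j)\leq-\gamma$ and $(a^j)^Ts\geq0$.

Thus $J$ is determined by the at most $k$ pairs $(i,\tilde a^i)$, $i\in I$. It follows that
$$ 2^N\leq(N+1)^k\,(4k^2/\gamma)^{k^2}.$$
If $k^2\leq N$, this gives $N\leq2k^2\log_2(4N/\gamma)$. If $k^2>N$, the same inequality is trivial. The proof is completed by $k\leq(q+3)r$.
\end{proof}

The first example shows that the exponent in Theorem \ref{thm:main} and Corollary \ref{cor:bm} is optimal. It uses a family of the kind known from lower bounds for the metric entropy of convex sets \cite{Dudley}.

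\begin{example}\label{ex:body}
Let $U$ be the Euclidean unit ball in $\R^q$. Choose a maximal family of unit vectors $p^i$ with $|(p^i)^Tp^j|\leq1-2\eps$ for $i\neq j$. The balls of radius $2\sqrt\eps$ around the points $\pm p^i$ cover the unit sphere. Their projections onto a coordinate hyperplane cover the unit ball of $\R^n$. So the family has at least $N=\lceil\frac12(4\eps)^{-n/2}\rceil$ members, and we keep exactly $N$ of them. Let
$$ Y_J=\conv\big((1-2\eps)U\cup\{\pm p^j\mid j\in J\}\big),\qquad\ell_i(y)=\tfrac12\,(1-\eps-(p^i)^Ty).$$
Each $Y_J$ is a symmetric convex body in $U$. We have $\ell_i(p^i)=-\frac12\eps$ and $\ell_i\leq1$ on $U$. For $i\notin J$, the function $\ell_i$ is nonnegative on $Y_J+\eps U$.

For each $J$, choose a polytope $Q_J$ of least extension complexity between $Y_J$ and $Y_J+\eps U$. We apply Proposition \ref{prop:count} with $\gamma=\frac12\eps$ and note that $\log_2(4N/\gamma)\leq Cq\log(1/\eps)$. It follows that, for some $J$, every polytope $Q$ with $Y_J\subseteq Q\subseteq Y_J+\eps U$ satisfies \eqref{eq:lower}. This includes every polytope between $Y_J$ and $(1+\eps)Y_J$.
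\end{example}

The second example does the same for Corollary \ref{cor:molp}.

\begin{example}\label{ex:molp}
Let $Z=\{z\in[-1,1]^q\mid e^Tz=0\}$. By Brunn's theorem, $Z$ is a largest section of the cube orthogonal to $e$. Its $n$-dimensional volume is therefore at least $2^q/(2\sqrt q)\geq1$. An $n$-dimensional Euclidean ball of radius $\sqrt{12q\eps}$ has volume at most $(432\,\eps)^{n/2}$. So $Z$ contains $N=\lceil(432\,\eps)^{-n/2}\rceil$ points $z^i$ with $\|z^i-z^j\|_2^2\geq12q\eps$ for $i\neq j$. Put
$$ u^i=\frac1q\,(e+z^i),\qquad p^i=\frac13\bigg(\Big(1+\frac{\|z^i\|_2^2}{2q}\Big)e-z^i\bigg).$$
Then $u^i\geq0$, $e^Tu^i=1$, $p^i\in[0,1]^q$ and $(u^i)^Tp^i\leq\frac13$. Moreover,
$$ (u^i)^T(p^j-p^i)=\frac{\|z^i-z^j\|_2^2}{6q}\geq2\eps\qquad\text{for } j\neq i.$$

Let $\P_J$ be the upper image of \eqref{MOCP} with $\Gamma(z)=z$ and
$$X=\conv(\{e\}\cup\{p^j\mid j\in J\}).$$
The functions $\ell_i(y)=(u^i)^T(y-p^i)-\eps$ satisfy $\ell_i(p^i)=-\eps$ and $\ell_i(p^j)\leq1$. For $i\notin J$ they are nonnegative on $\P_J-\eps\{e\}$. As in Example \ref{ex:body}, Proposition \ref{prop:count} provides a set $J$ such that every polyhedron $Q$ with $\P_J\subseteq Q\subseteq\P_J-\eps\{e\}$ satisfies \eqref{eq:lower}. The upper image of an MOLP with $r$ constraints has extension complexity at most $r+q$. Hence the exponent in Corollary \ref{cor:molp} cannot be lowered.
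\end{example}

\section{Conclusion}\label{sec:concl}

Every convex body in $\R^q$ can be approximated with error $\eps$ by a polyhedral projection problem with $O(\eps^{-(q-1)/4}\log(1/\eps))$ inequalities. The same is true for the approximation of \eqref{MOCP} by an MOLP. The exponent is half of the one for vertex or facet descriptions, and it is optimal for every $q\geq2$. The saving concerns the numbers of variables and constraints. We claim no reduction in the number of nonzero coefficients or in the number of scalar problems to be solved. For fixed $q$, the bounds \eqref{eq:upper} and \eqref{eq:lower} differ by a factor of order $\log^{3/2}(1/\eps)$, and the exact logarithmic factor remains open.

\end{document}
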